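# The Price of Interpretability in Matrix Sketching over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sliding window matrix sketch returns a matrix $B$ with $\|A^TA-B^TB\|\le\varepsilon\|A\|_F^2$, where $A$ consists of the recent $d$-dimensional rows of a stream. Sketches based on sampling are *interpretable*, since the rows of $B$ are rescaled rows of $A$. Sketches based on Frequent Directions are smaller, but they mix all the rows together. This paper determines how much of that gap is unavoidable.

We let each row of $B$ combine at most $s$ rows of the window, and we count the stored vectors from which $B$ is built. Let $L$ be the logarithm of the dynamic range of the window's squared Frobenius norm. For $s=1$ and $\varepsilon\ge d^{-3/2}$, the optimal size is $\Theta(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}\,L)$. Mixing $s$ rows saves only a factor $\sqrt s$ over a wide range. More precisely, when $s\log(dL)$ is at most a small multiple of both $d$ and $1/(\varepsilon^2d)$, the optimal size is $\min\{\sqrt{d/s}/\varepsilon,\ d^2/s\}\,L$, up to factors polylogarithmic in $d$, $1/\varepsilon$ and the window length. The lower bounds assume large $d$, small $\varepsilon$, long windows and $L\le 2^{cd}$. They hold for randomized sketches with unlimited side information.

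## 1. INTRODUCTION

Wei, Liu, Li, Shang, Du and Wen [22] introduced matrix sketching over sliding windows and gave two kinds of solutions. Their sampling sketches return rows of the input, and store $O((d/\varepsilon^2)\log NR)$ of them for a window of $N$ rows with squared norms in $[1,R]$. Their sketches based on Frequent Directions (FD) are smaller but return synthetic rows. The second kind has since been improved to $O(1/\varepsilon)$ rows for each doubling of the window's norm range [23]. We know of no tight bound for the first kind.

**Motivations.** Suppose that PCA on a window of documents reports a change. If each row of the sketch is a recent document, or a combination of a few, an analyst can read those documents. This property is the reason given in [22] for using sampling despite its size.

Three improvements suggest themselves. A sketch could choose its rows carefully instead of sampling them. It could use an FD sketch to compute better weights at query time. It could also let each output row combine a few input rows. We show how far these ideas can go, even when used together.

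**Terminologies and notations.** We write rows as column vectors $a\in\mathbb R^d$, with $1\le\|a\|^2\le R$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

A *sequence-based* window holds the last $N$ rows, and is queried once $N$ rows have arrived. A *time-based* window holds the rows of the last $\Delta$ time units, of which there are at most $N$. We put $L=\log 2R$ in the first case and $L=\log 2NR$ in the second. Logarithms are base 2, and $c,C>0$ are absolute constants that may change between occurrences. Throughout, $0<\varepsilon\le1/2$, $1\le s\le d$, and

$$\Lambda=\log\frac{2Nd}{\varepsilon},\qquad \Phi=\min\Big\{\frac1{\varepsilon^2},\ \ d+\frac{\sqrt{d/s}}{\varepsilon},\ \ \frac{d^2}{s}\Big\}.$$

**Problem definition.** For every stream and query time fixed in advance, the sketch must return, with probability at least $2/3$, a matrix $B$ with

$$\textbf{cova-err}(A,B)=\|A^TA-B^TB\|/\|A\|_F^2\le\varepsilon .$$

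Here $A$ is the matrix of the window. The number of rows of $B$ is not restricted.

The memory consists of *carriers* and *side information*. An arriving row may become a carrier, and carriers may be discarded or linearly combined. Each carrier is therefore a formal linear combination of input rows. The side information is arbitrary and may be used to choose all coefficients.

A sketch is **$s$-interpretable** if every row of $B$ is a linear combination of carriers whose formal expansion has at most $s$ nonzero coefficients, all on rows of the current window. For $s=1$ this is the property "$B\subset A$" of [22]. The **size** of a sketch is the maximum, over streams and times, of the expected number of carriers. A sketch is **row-retaining** if its carriers are rescaled input rows. Our algorithms are row-retaining and use exact real arithmetic.

**Our contributions.** All lower bounds assume that $d$ is larger than an absolute constant, that $\varepsilon\le1/128$, and that the window is long: $N\ge32\Phi(\Phi+L)$.

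1. **Row subsets.** If $\varepsilon\ge d^{-3/2}$ and $L\le2^{cd}$, the optimal size of a 1-interpretable sketch is $\Theta(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}L)$. The upper bound holds in the worst case and includes the side information.

2. **A square-root law for mixing.** If $s\log(dL)\le c\min\{d,1/(\varepsilon^2d)\}$, the optimal size is $\min\{\sqrt{d/s}/\varepsilon,\ d^2/s\}L$, up to a factor $\Lambda^{O(1)}$. For example, take $\varepsilon=1/d$. FD needs $O(dL)$ rows, a row subset needs $\Theta(d^{3/2}L)$, and combinations of $s$ rows need $d^{3/2}L/\sqrt s$ up to these factors.

3. **All parameters.** For every $s\le d$, the optimal size of a row-retaining $s$-interpretable sketch lies between $\Omega(\Phi/\log d)$ and $O(\Lambda^6\Phi L)$.

In item 2 the lower bound loses a factor of at most $\log(dL)$. This is $\Lambda^{O(1)}$ provided that $\log L\le\Lambda^{O(1)}$. **The tightness claimed in item 2 and in the abstract needs this mild additional assumption.** Without it, the factor $\log(dL)$ remains in the gap.

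| Result | Size | $s$ | Further conditions |
|---|---|---|---|
| Sampling [22] | $O(d\varepsilon^{-2}\log NR)$ | 1 | |
| Sampling, analyzed as in [10] | $O(\varepsilon^{-2}\log NR)$ | 1 | |
| DS-FD [23] | $O(L/\varepsilon)$ rows | not interpretable | |
| Theorem 5.1 | $O(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}L)$ | 1 | |
| Theorem 4.1 | $\Omega(\min\{\varepsilon^{-2},\sqrt d/\varepsilon,d^2\}L)$ | 1 | $L\le2^{cd}$ |
| Theorem 6.1 | $O(\Lambda^6\Phi L)$ | any | FD sketch as side information |
| Theorem 4.2 | $\Omega(\min\{\sqrt{d/\tilde s}/\varepsilon,\ d^2/\tilde s\}L)$ | any | $\tilde s\le c\min\{d,1/(\varepsilon^2d)\}$ |

**Table 1:** Sketch sizes, with $\tilde s=s\log(dL)$. The new bounds cover both window types.

## 2. RELATED WORK

**Sliding window matrix sketching.** The sketches of [22] embed FD [16] in exponential histograms [8] and in dyadic intervals. Yin et al. [23] obtained $O(L/\varepsilon)$ rows and a corresponding lower bound for unrestricted deterministic sketches. AeroSketch [24] improves the update time. Braverman et al. [5] sample rows over sliding windows for the stronger multiplicative guarantee, with quadratic dependence on $1/\varepsilon$. Our hard streams use blocks of geometrically decreasing mass, as in [8, 23].

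**Coresets.** The closest earlier result is that of Karnin and Liberty [14]. They show that $O(\sqrt d/\varepsilon)$ rescaled rows suffice offline, and they lose polylogarithmic factors on unbounded streams. For $s=1$, our contributions are a sliding window algorithm without such losses and a lower bound that allows arbitrary reweighting. Phillips and Tai [17] proved an $\Omega(\sqrt d/\varepsilon)$ bound for kernel density coresets. Our instance for $s=1$ is a complete bipartite graph, in the spirit of lower bounds for graph sparsifiers [3]. We know of no earlier upper or lower bound of the form $\sqrt{d/s}/\varepsilon$.

**Borrowed techniques.** Section 5 combines online pairing, as in kernel thinning [11], with the per-level queues of waves [12]. Section 6 uses the reverse online leverage scores of [5] and the determinant argument of [6]. Appendix B adapts the halving argument used for $\ell_1$ row sampling [7]. Theorem 4.2 uses Maurey's empirical method [18].

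**Factor width.** Sums of matrices $xx^T$ with $s$-sparse $x$ are said to have *factor width* at most $s$ [4]. Johnston et al. [13] give spectral criteria for this property. A Frobenius ball criterion for $s=2$ appears in [19]. Lemma 6.1 gives a criterion whose radius grows as $\sqrt s$.

## 3. PRELIMINARIES

We use four known results. In Facts 2 and 3, the $\sigma_i$ are independent uniform signs.

**Fact 1 (online balancing [1, Theorem 1 and Algorithm 2]).** Given a fixed sequence of vectors of Euclidean norm at most 1, an online algorithm that stores $O(1)$ vectors can sign them so that every signed prefix sum is a sum of three, possibly dependent, standard Gaussian vectors.

We apply this to symmetric $d\times d$ matrices with the Frobenius norm. A standard Gaussian in this space has expected spectral norm at most $2\sqrt d$. Hence the signed sum over any fixed run of consecutive terms has expected spectral norm at most $12\sqrt d$.

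**Fact 2 (matrix Rademacher series [20]).** For symmetric $d\times d$ matrices $Z_i$,
$$\Pr\Big[\big\|\textstyle\sum\sigma_iZ_i\big\|\ge t\Big]\le2d\exp\Big(-t^2\big/\big(2\|\textstyle\sum Z_i^2\|\big)\Big).$$

**Fact 3 (contraction [15, Theorem 4.12]).** For a bounded set of vectors $g$, and $t_+=\max\{t,0\}$,
$$\mathbb E\sup_g\Big|\sum\sigma_i(g_i)_+\Big|\le2\,\mathbb E\sup_g\Big|\sum\sigma_ig_i\Big|.$$

**Fact 4 (sign matrices [2, 21]).** Let $S$ be a $p\times q$ matrix of independent uniform signs.

- (a) If $q\le p$, then $\|S\|^2\le Cp$ with probability at least $1-e^{-p}$.
- (b) For a fixed orthogonal projector $P$ of rank $r$, $\Pr[\|PS\|_F^2\le rq/2]\le2e^{-crq}$. This is a case of the Hanson–Wright inequality.
- (c) If $q\ge Cs\log2p$, then with probability at least $0.9$, all $s$-sparse $x$ satisfy $q\|x\|^2/2\le\|S^Tx\|^2\le2q\|x\|^2$.

## 4. LOWER BOUNDS

In this section $d$ exceeds an absolute constant, $\varepsilon\le1/128$ and $N\ge32\Phi(\Phi+L)$. We give the ideas here and the proofs in Appendix A.

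**A lower bound for row subsets.**

**Theorem 4.1** *If $L\le2^{cd}$, every 1-interpretable sketch has size $\Omega(\min\{\varepsilon^{-2},\sqrt d/\varepsilon,d^2\}\,L)$.*

The stream has $\Omega(L)$ blocks, each of which dominates the window at some later time. A bound for one block does not simply add up over the blocks, because a sketch can scale up recent light rows to imitate old heavy ones. We prevent this by attaching a tag to each block.

**A lower bound for sparse combinations.**

**Theorem 4.2** *Let $\tilde s=s\log(dL)$. If $\tilde s\le c\min\{d,1/(\varepsilon^2d)\}$, every $s$-interpretable sketch has size*
$$\Omega\Big(\min\Big\{\frac{\sqrt{d/\tilde s}}{\varepsilon},\ \frac{d^2}{\tilde s}\Big\}\,L\Big).$$

Tags no longer work, since the difference of two rows cancels them. Instead, each block has $n$ random rows, and half of the mass of each row lies in $k$ coordinates. A sketch that loses half of the dimensions of a block leaves noise of spectral norm about $1/\sqrt{kn}$ in a $k\times\lfloor d/2\rfloor$ submatrix of the covariance.

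Cancelling that noise takes about $kd$ degrees of freedom. Sparse combinations supply only $O(n\tilde s)$ at the relevant precision, however many rows $B$ has. Taking $k\approx n\tilde s/d$ gives the theorem.

**A lower bound for all parameters.**

**Theorem 4.3** *For every $s\le d$, every row-retaining $s$-interpretable sketch has size $\Omega(\Phi/\log d)$.*

## 5. BALANCED PAIRING

This section matches Theorem 4.1 up to a constant factor when $\varepsilon\ge d^{-3/2}$.

### 5.1 Algorithm Description

**High level ideas.** Lay the rows end to end on the half-line, giving row $a$ an interval of length $\|a\|^2$. Let $u(x)=a/\|a\|$ on that interval. The window is an interval of length $W=\|A\|_F^2$, and $A^TA$ is the integral of $uu^T$ over it. We choose one representative row for each dyadic cell, and use Fact 1 to make the errors of successive choices cancel.

**Data structures.** Fix a large constant $C_0$, and let $T=\lceil C_0\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}\rceil$. Let $W_0=N$ for sequence-based windows and $W_0=1$ for time-based windows. A nonempty window has $W_0\le W\le NR$.

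Let $h_0\ge0$ be the least integer with $2^{h_0}T\ge C_0\varepsilon^{-2}$, and set
$$h_1=h_0+\lceil\log(NR/W_0)\rceil,\qquad\mu_h=2^{h-h_0}W_0/T.$$
For $0\le h\le h_1$, the *cells* of level $h$ are the intervals $[j\mu_h,(j+1)\mu_h)$. A cell is *complete* once the stream covers it. A complete cell has a representative row and the timestamp of the row at its left endpoint. It is *live* if that row is in the window.

Each level keeps its last complete cell. Each level $h\ge h_0$ keeps its last $2T$ complete cells.

**Update algorithm.** The representative of a level-0 cell is the row at an independent uniform point of the cell. The point is drawn when the cell opens.

When two sibling cells are complete, let $u,u'$ be their normalized representatives. Their level assigns a sign to $(uu^T-u'u'^T)/\sqrt2$, which has Frobenius norm at most 1. The parent takes $u$ if the sign is positive, and $u'$ otherwise. If $d<\varepsilon^{-2}$, each level gets its signs from its own copy of the algorithm in Fact 1. Otherwise it uses fair coins.

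**Query algorithm.** Find the least $h\ge h_0$ at which fewer than $2T$ stored cells are live. For each live cell of that level, return $\sqrt{\mu_h}\,u$, where $u$ is its normalized representative.

### 5.2 Analysis

**Theorem 5.1** *Balanced Pairing is a 1-interpretable sketch for both window types. Its memory, including side information, never exceeds that of $O(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}L)$ rows.*

*Proof.* At most $T$ cells of level $h_1$ fit in the window, so the query level $h$ exists. It depends only on the stream, and all of its live cells are stored. Their representatives belong to the window.

We have $\mu_h\le W/T$. This is clear for $h=h_0$. Otherwise level $h-1$ has $2T$ live cells, so $W\ge2T\mu_{h-1}=T\mu_h$.

Let $\mathcal I$ be the union of the live cells of level $h$. The error has three parts.

1. The part of the window outside $\mathcal I$ has length at most $2\mu_h$, and contributes at most $2W/T$.
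2. Replacing the integral over $\mathcal I$ by its level-0 representatives adds at most $W/\mu_0$ independent centered errors. Each has mean squared Frobenius norm at most $\mu_0^2$. Their sum has expected norm at most $\sqrt{\mu_0W}\le\varepsilon W/\sqrt{C_0}$.
3. Passing from level $j$ to level $j+1$ adds $\sqrt2\mu_j$ times the signed sum over a fixed run of at most $W/(2\mu_j)$ consecutive pairs.

For the third part, condition on the representatives of level $j$. They are independent of the randomness used to sign them. If $d<\varepsilon^{-2}$, Fact 1 bounds the expected total by
$$\sum_{j<h}12\sqrt{2d}\,\mu_j\le17\sqrt d\,W/T.$$
With fair coins, the Frobenius norm gives the bound $\sum_{j<h}\sqrt{W\mu_j}\le3W/\sqrt T$. For large $C_0$, the whole error has expectation at most $\varepsilon W/3$. Markov's inequality gives correctness.

The cells take $O(TL+h_0)$ rows. If $d\ge\varepsilon^{-2}$, then $h_0=0$. Otherwise each level also stores $O(d^2)$ numbers, for a total equivalent to $O(d(h_0+L))$ rows. In that case $d\le T$ and $dh_0\le d2^{h_0}\le2\sqrt d/\varepsilon$. The total is $O(TL)$. □

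## 6. HALVING FRAMEWORK

This section shows that the factor $\sqrt s$ can be gained. The sketch keeps a sample that is too small to be accurate, and corrects it at query time.

### 6.1 Correctability

Let $\hat A$ be the matrix of stored rows. If $X$ has factor width at most $s$, then $\hat A^TX\hat A=B^TB$ for some $B$ whose rows each combine at most $s$ rows of $\hat A$. The next lemma shows how far $X$ may move from the identity.

**Lemma 6.1** *Let $s\ge2$, and let $\Xi$ be a symmetric matrix of any order with $\|\Xi\|\le1/2$ and $\|\Xi\|_F^2\le(s-1)/4$. Then $I+\Xi$ has factor width at most $s$.*

*Proof.* Put $r=s-1$ and $\theta=1-1/r$. Obtain $F$ from $\Xi$ by replacing each eigenvalue $\xi$ with $2\xi/(1+\sqrt{1+2\theta\xi})$. Then
$$2F+\theta F^2=2\Xi,\qquad\|F\|_F^2\le4\|\Xi\|_F^2\le r.$$

For a nonzero column $F_i$, consider the random vector that equals $(\|F_i\|^2/F_{ji})e_j$ with probability $F_{ji}^2/\|F_i\|^2$. Let $y_i$ be the average of $r$ independent copies. Put $y_i=0$ if $F_i=0$. Then $\mathbb Ey_i=F_i$ and $\mathbb Ey_iy_i^T=\theta F_iF_i^T+D_i$, where $D_i$ is diagonal and $0\preceq D_i\preceq(\|F_i\|^2/r)I$.

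The vectors $x_i=e_i+y_i$ are $s$-sparse, and
$$\sum_i\mathbb Ex_ix_i^T=I+2F+\theta F^2+D,\qquad D=\sum_iD_i\preceq I.$$
Hence $2(I+\Xi)=\sum_i\mathbb Ex_ix_i^T+(I-D)$. The expectations are finite sums, and $I-D$ is a nonnegative diagonal matrix. □

### 6.2 Algorithm Description

**Data structures.** Let $q=\lceil\log N\rceil\le\Lambda$. A block of level $h\le q$ covers an aligned run of $2^h$ stream positions. It holds a list of rescaled input rows in order of arrival.

As side information, we run a deterministic sliding window sketch with covariance error $\varepsilon/4$, called the *guide*. LM-FD [22] serves for both window types. DS-FD [23] takes $O(L/\varepsilon)$ rows on sequence-based windows.

**Update algorithm.** A new row forms a block of level 0. Whenever two blocks have the same level $h<q$, we concatenate them into a block of level $h+1$ and apply Algorithm 6.1. Expired rows are deleted, as are empty blocks of level $q$.

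The parameters are $\alpha\ge1$, $T\ge2$ and $\rho\le1$. Each row $b$ has a feature vector $z\in\mathbb R^D$. For $s\ge2$ we use $z=b$. For $s=1$ we use $z=bb^T$, viewed as a vector in the space of symmetric matrices, so $D\le d^2$.

> **Algorithm 6.1** Halving a list $b_1,\dots,b_m$ (oldest first)
>
> 1. For $i=m,\dots,1$:
>    - Set $V_i=\sum_{j>i}\theta_jz_jz_j^T+\rho\big(\sum_{j\ge i}\|z_j\|^2\big)I$.
>    - Set $\theta_i=\min\{1,\ 1/(\alpha z_i^TV_i^{-1}z_i)\}$.
>    - Call $b_i$ *light* if $\theta_i=1$ and $\|b_i\|^2\le\frac1T\sum_{j\ge i}\|b_j\|^2$.
> 2. Independently delete each light row or multiply it by $\sqrt2$, with equal probability.

The treatment of a row depends only on that row and newer rows. Deleting expired rows therefore has no effect on the others.

**Query algorithm.** Minimize the spectral distance from $\hat A^TX\hat A$ to the guide's covariance, over all $X$ of factor width at most $s$. Return the corresponding $B$. The minimum is attained because the feasible covariances form the cone generated by a compact set of trace-one matrices.

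**Remark.** The query is a convex program whose size is exponential in $s$. In this section we bound only the retained state, and make no claim about running time or scratch space.

### 6.3 Analysis

**Lemma 6.2** *The expected number of stored rows is $O(\Lambda^2(T+\alpha D)\log(2NR/\rho))$.*

*Proof.* A list has at most $2N$ rows, with squared norms in $[1,2NR]$. Scan it from newest to oldest.

A row that fails the norm test multiplies the accumulated mass by at least $1+1/T$. A row with $\theta_i<1$ multiplies $\det V_i$ by at least $1+1/\alpha$. Neither quantity ever decreases, and the eigenvalues of $V_i$ lie between $\rho$ and $(2NR)^{O(1)}$. So the number of rows that are not light is at most $\Gamma=O((T+\alpha D)\log(2NR/\rho))$.

Halving $m$ rows leaves at most $(m+\Gamma)/2$ in expectation. By induction, a block of level $h$ holds at most $1+h\Gamma/2$ rows in expectation. At most $q+2$ blocks meet the window. □

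Call the stored rows *sufficient* if some $B$, whose rows each combine at most $s$ of them, has covariance error at most $\varepsilon/2$. Below, $C_0$ is a large constant.

**Lemma 6.3** *Let $s\ge2$ and $\rho=\varepsilon^2$. The stored rows are sufficient with probability at least $2/3$ under either of these settings:*

- *(i) $\alpha=C_0\Lambda^3$ and $T=C_0\Lambda^3\sqrt{d/s}/\varepsilon$;*
- *(ii) $\alpha=C_0\Lambda^3d/s$ and $T=C_0\Lambda^3$.*

*Proof.* The tests are scale invariant, so assume $\|A\|_F=1$. Put $M=A^TA$, $M_+=M+\rho I$ and $S=M_+^{-1/2}$. Let $\lambda=\varepsilon\sqrt{d/s}$ in setting (i), and $\lambda=0$ in setting (ii). Let $P$ project onto the eigenvectors of $M_+$ with eigenvalue at least $\lambda$, and let $Q=I-P$.

*The sampling error.* Let $M_h$ be the covariance of the window's rows after the halvings that created blocks of level at most $h$. Thus $M_0=M$ and $M_q=\hat A^T\hat A$. Given the coins of the lower levels,
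$$E_h=M_h-M_{h-1}=\sum\sigma_b\,bb^T,$$
where the sum is over the window's light rows at level $h$ and the signs are independent.

Suppose that $M_{h-1}\preceq2M_+$ and $\operatorname{tr}M_{h-1}\le2$. For each row of the window, $V_i\preceq M_{h-1}+2\rho I\preceq4M_+$. Each light row therefore satisfies
$$\|Sb\|^2\le\frac4\alpha,\qquad\|b\|^2\le\frac2T,\qquad\|PSb\|^2\le\frac{4s}{C_0\Lambda^3d}.$$
The last bound uses $\|PSb\|^2\le\|b\|^2/\lambda$ in setting (i), and the first bound in setting (ii).

Write $\eta=8/(C_0\Lambda^3)$. Since $\sum Sbb^TS\preceq2I$ and $\|QM_{h-1}Q\|\le2\lambda$, we obtain
$$\Big\|\sum(Sbb^TS)^2\Big\|\le\eta,\qquad\sum\|b\|^4\le\eta,\qquad\Big\|\sum(Qbb^TQ)^2\Big\|\le\frac{4\lambda}T\le\eta\varepsilon^2,$$
$$\mathbb E\|PSE_hS\|_F^2=\sum\|PSb\|^2\|Sb\|^2\le\eta s.$$
Apply Fact 2 to the first three bounds and Markov's inequality to the fourth. For large $C_0$, except with probability $1/(3\Lambda)$, each of
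$$\|SE_hS\|,\qquad|\operatorname{tr}E_h|,\qquad\|QE_hQ\|/\varepsilon,\qquad\|PSE_hS\|_F/\sqrt s$$
is at most $1/(20\Lambda)$.

As long as these bounds have held at all levels so far, the supposition holds at the next level. Hence, with probability at least $2/3$, the total error $E=M_q-M$ satisfies
$$\|SES\|\le\tfrac1{20},\qquad\|QEQ\|\le\tfrac\varepsilon{20},\qquad\|PSES\|_F\le\tfrac{\sqrt s}{20}.$$

*The correction.* We leave $QEQ$ alone and cancel $E'=E-QEQ=PE+QEP$. Since $S$ commutes with $P$, we have $\|SE'S\|\le1/10$ and $\|SE'S\|_F\le\sqrt s/10$.

Put $K=(M_q+\rho I)^{-1}$ and $U=KM_+^{1/2}$. Then $K\preceq2M_+^{-1}$. Together with $KM_qK\preceq K$ and $K^2\preceq K/\rho$, this gives $\|\hat AU\|^2\le2$ and $\|U\|^2\le2/\rho$. Define
$$\Xi=-\hat AKE'K\hat A^T=-(\hat AU)(SE'S)(\hat AU)^T.$$
Then $\|\Xi\|\le1/5$ and $\|\Xi\|_F^2\le s/25\le(s-1)/4$. By Lemma 6.1, $I+\Xi$ has factor width at most $s$.

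Finally, $M_qK=I-\rho K$, so
$$\hat A^T(I+\Xi)\hat A-M=QEQ+\rho KE'+(I-\rho K)E'\rho K.$$
Here $\|I-\rho K\|\le1$ and $\|\rho KE'\|=\rho\|U(SE'S)M_+^{1/2}\|\le\sqrt\rho/5$. The error is at most $\varepsilon/20+2\varepsilon/5<\varepsilon/2$. □

The next lemma handles $s=1$ for very small $\varepsilon$. Its proof is in Appendix B.

**Lemma 6.4** *Let $s=1$, $\alpha=C_0\Lambda^3$, $T=2$ and $\rho=\varepsilon^2/(\alpha d^4)$. The stored rows are sufficient with probability at least $2/3$.*

**Theorem 6.1** *For both window types and every $s\le d$, there is a row-retaining $s$-interpretable sketch of size $O(\Lambda^6\Phi L)$.*

*Proof.* If the stored rows are sufficient, the query finds a covariance within $(3\varepsilon/4)\|A\|_F^2$ of the guide's. Its covariance error is then at most $\varepsilon$.

In all settings, $\log(2NR/\rho)=O(\Lambda L)$. By Lemma 6.2, the size is $O(\Lambda^6L)$ times:

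- $d+\sqrt{d/s}/\varepsilon$ in setting (i);
- $d^2/s$ in setting (ii);
- $d^2$ in Lemma 6.4.

Theorem 5.1 supplies the term $\varepsilon^{-2}$ for every $s$, and the middle term of $\Phi$ for $s=1$. We use whichever sketch has the smallest bound. □

## 7. CONCLUSION

Under the conditions of Theorem 4.1 and for $\varepsilon\ge d^{-3/2}$, returning actual rows costs a factor $\Theta(\min\{1/\varepsilon,\sqrt d\})$ over the $L/\varepsilon$ rows of DS-FD. Within the range of Theorem 4.2, mixing $s$ rows recovers a factor $\sqrt s$, up to logarithms, until the bound saturates at $d^2/s$ per scale.

Three questions remain open: the exact logarithmic factors in Section 6, the dependence on $L$ outside the range of Theorem 4.2, and a fast query algorithm for large $s$.

# APPENDIX

## A. PROOFS OF THE LOWER BOUNDS

### A.1 The hard stream

Consider $\nu=Jn+1$ unit vectors $u_\iota$. One is a padding vector $u_0$. The others form $J$ blocks of $n$ vectors each.

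**Lemma A.1** *Let $N\ge32n(n+L)$. There is an integer $J$ with $cL\le J\le L$ such that, for any such vectors, there is a legal stream of their positive multiples, a time $t_0$, and query times $t_1,\dots,t_J\ge t_0$ with these properties:*

1. *Only padding arrives after $t_0$.*
2. *The window at $t_b$ contains no row from a block before $b$.*
3. *At $t_b$, we have $A^TA/\|A\|_F^2=\sum_\iota\pi^{(b)}_\iota u_\iota u_\iota^T$. The probability vector $\pi^{(b)}$ does not depend on the $u_\iota$. It gives every vector of block $b$ the same weight $\omega_b\ge31/(32n)$.*

*Proof.* For sequence-based windows, let $J=\max\{1,\lfloor(\log R)/8\rfloor\}$. Send the blocks in order, with $\lfloor N/(nJ)\rfloor$ copies of each vector. Let $t_0$ be the end of the last block, and then send copies of $u_0$. Let $t_b$ be the time at which the window starts with the first row of block $b$.

If $J=1$, use unit norms. The window then has fewer than $n\le N/32$ padding rows.

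Otherwise give block $b$ squared norm $128J\cdot65^{J-b}\le256^J\le R$. Each block has at least $N/(2J)$ rows, and hence mass at least $64N$. The padding in the window has at most $1/64$ of the mass of block $b$. So do all later blocks together. This gives property 3.

For time-based windows with $R\ge N$, use the same stream with equally spaced timestamps. If $R<N$, let $J=\max\{1,\lfloor\log_{65}(N/n)\rfloor\}$. This is $\Theta(L)$ because $N\ge n^2$. Give block $b$ exactly $65^{J-b}$ unit copies of each of its vectors. Send these at most $N$ rows within a time shorter than $\Delta$, and let the blocks expire in turn. □

A formal combination of rows of this stream has a *profile* $x\in\mathbb R^\nu$, obtained by collecting the coefficient of each $u_\iota$. Taking profiles is linear and does not increase the number of nonzero coefficients.

**Lemma A.2** *Suppose that for every $b$ and every correct answer at $t_b$, the profiles of its rows, restricted to block $b$, span at least $n/2$ dimensions. Then the sketch has size at least $Jn/3$.*

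*Proof.* Delete the padding coordinate from all profiles. Let $\mathcal V$ be the span of the profiles of the carriers at $t_0$. By property 1, the profiles of all later answers lie in $\mathcal V$. By property 2, those returned at $t_b$ vanish on the blocks before $b$.

This triangular structure shows that $\dim\mathcal V$ is at least $n/2$ times the number of correct answers among $t_1,\dots,t_J$. That number has expectation at least $2J/3$. □

### A.2 Proof of Theorem 4.1

Set
$$p=\lfloor\min\{d/4,(64\varepsilon)^{-2}\}\rfloor,\qquad k=\min\{p,\lfloor1/(64\varepsilon\sqrt p)\rfloor\},\qquad n=kp.$$
Then $n=\Theta(\min\{\varepsilon^{-2},\sqrt d/\varepsilon,d^2\})$ and $n\le\Phi$.

Since $J\le2^{cd}$, there are unit vectors $\tau_0,\dots,\tau_J\in\mathbb R^{\lfloor d/4\rfloor}$ whose pairwise inner products have absolute value at most $1/2$. Normalized random sign vectors have this property with positive probability. Block $b$ consists of the vectors
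$$\tfrac12(1,\ \tau_b,\ e_i,\ f_j),\qquad i\le k,\ j\le p,$$
where $e_i$ and $f_j$ are the standard bases of $\mathbb R^k$ and $\mathbb R^p$. Let $u_0=\frac12(1,\tau_0,e_1,f_1)$. Append zeros to reach dimension $d$.

A correct answer at $t_b$ has $B^TB/\|A\|_F^2=\sum y_\iota u_\iota u_\iota^T$ with $y\ge0$. Let $y_{\rm out}$ be the total weight outside block $b$. Testing the first coordinate, and then the direction $\tau_b$, gives
$$\sum y_\iota\le1+4\varepsilon,\qquad\sum y_\iota-\tfrac34y_{\rm out}\ge\tfrac{31}{32}-4\varepsilon.$$
Since $\varepsilon\le1/128$, we get $y_{\rm out}\le1/8$.

Suppose that fewer than $n/2$ vectors of block $b$ have positive weight. Then more than $n/2$ pairs $(i,j)$ receive weight only from outside the block. At most $n/4$ of these receive $1/(2n)$ or more. The true weight of every pair is at least $31/(32n)$.

So the $k\times p$ submatrix of the error indexed by $(e_i,f_j)$ has at least $n/4$ entries of magnitude at least $1/(16n)$. Its Frobenius norm is at least $1/(32\sqrt n)$, and its rank is at most $k$. Its spectral norm is therefore at least $1/(32k\sqrt p)\ge2\varepsilon$, a contradiction. Lemma A.2 completes the proof. □

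### A.3 Proof of Theorem 4.2

We choose a large constant $\beta$, then a small constant $\gamma$, and then the constant $c$ in the theorem. The other constants in this proof do not depend on these three. Set
$$n=\Big\lfloor\gamma\min\Big\{\frac{\sqrt{d/\tilde s}}\varepsilon,\frac{d^2}{\tilde s}\Big\}\Big\rfloor,\qquad k=\Big\lceil\frac{\beta\tilde sn}d\Big\rceil,\qquad p=\lfloor d/2\rfloor.$$
The hypothesis on $\tilde s$ gives
$$d\le n\le\Phi,\qquad\beta\tilde s\le k\le\min\{n,p\},\qquad\varepsilon\sqrt{kn}\le\gamma\sqrt{2\beta}\le1.\tag{1}$$
Also $\log2\nu\le3\log(dL)$.

Let $G\in\mathbb R^{\nu\times k}$ and $H\in\mathbb R^{\nu\times p}$ have independent uniform entries $\pm1/\sqrt{2k}$ and $\pm1/\sqrt{2p}$, respectively. The vectors $u_\iota$ are the rows of $[G\ H]$, with zeros appended. Let $G_b$ consist of the rows of $G$ in block $b$, and let $D_b=\operatorname{diag}(\pi^{(b)})$.

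The hypothesis implies $J\le2^{cd}$. By Fact 4(a) and (c), with probability at least $0.7$ both of the following hold:
$$\|G_b\|^2\le C_1n/k\quad\text{for all }b,\tag{2}$$
$$\|G^Tx\|^2,\ \|H^Tx\|^2\in\big[\|x\|^2/4,\ \|x\|^2\big]\quad\text{for all $s$-sparse }x.\tag{3}$$

Call a symmetric $\nu\times\nu$ matrix *$b$-deficient* if its kernel contains a subspace of dimension at least $n/2$ supported on block $b$.

**Step 1: a fixed deficient matrix leaves noise.** We claim that for every fixed $b$-deficient $X$,
$$\Pr\Big[(2)\text{ holds and }\|G^T(X-D_b)H\|_F<c_1/\sqrt n\Big]\le4e^{-c_2kd}.\tag{4}$$

Let $P$ project onto the subspace in the definition, and put $Z=(X-D_b)G$. Then $PZ=-\omega_bPG$. By Fact 4(b), $\|PG\|_F^2\ge n/8$ except with probability $2e^{-\Omega(kn)}$. By (2), $\|PG\|^2\le C_1n/k$.

The squared singular values of $PG$ below $n/(16k)$ sum to at most $n/16$. Hence some number $r\ge k/(16C_1)$ of them are at least $n/(16k)$. It follows that $Z$ has $r$ squared singular values that are at least $\omega_b^2n/(16k)\ge1/(32nk)$.

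Condition on $G$, and let $P'$ project onto the corresponding left singular vectors of $Z$. By Fact 4(b), except with probability $2e^{-\Omega(kp)}$,
$$\|Z^TH\|_F^2\ge\frac{\|P'H\|_F^2}{32nk}\ge\frac r{128nk}\ge\frac{c_1^2}n.$$
Since $n\ge d$, this proves (4).

**Step 2: so do all short sums of sparse terms.** Let $m=\lceil576n/c_1^2\rceil$. Let $\mathcal X_b$ be the set of $b$-deficient matrices $\sum_{j\le m}x_jx_j^T$ with $s$-sparse $x_j$ and trace at most 6.

Group the tuples $(x_1,\dots,x_m)$ by their supports, and by rounding their entries to a grid of spacing $\nu^{-C}$. There are $\nu^{O(ms)}=e^{O(n\tilde s)}$ groups. For a suitable $C$, two matrices from one group differ by at most $c_1/(4\nu\sqrt n)$ in Frobenius norm.

From each group that meets $\mathcal X_b$, choose one member of $\mathcal X_b$. This choice does not depend on $G$ or $H$. Since $kd\ge\beta n\tilde s$, for large $\beta$ the probabilities in (4) sum to less than $0.1$ over all chosen matrices and all $b$.

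Using $\|G\|\|H\|\le\nu$, we can therefore fix $G$ and $H$ that satisfy (3) and
$$\|G^T(X-D_b)H\|_F\ge\frac{3c_1}{4\sqrt n}\qquad\text{for all $b$ and all }X\in\mathcal X_b.\tag{5}$$

**Step 3: every answer is close to a short sum.** Consider a correct answer at $t_b$. Let $X=\sum xx^T/\|A\|_F^2$, where the sum is over the profiles of its rows. Correctness gives
$$\|G^T(X-D_b)G\|\le\varepsilon,\qquad\|G^T(X-D_b)H\|_F\le\varepsilon\sqrt k.$$
By (3) and (1),
$$\operatorname{tr}X\le4\operatorname{tr}(G^TXG)\le4(\tfrac12+k\varepsilon)\le6.$$

Sample $m$ profiles independently, with probabilities proportional to $\|x\|^2$. Normalize them to unit vectors $\hat x_j$, and put $\tilde X=(\operatorname{tr}X/m)\sum_j\hat x_j\hat x_j^T$. If $X=0$, put $\tilde X=0$. Then $\mathbb E\tilde X=X$, and (3) gives
$$\mathbb E\|G^T(\tilde X-X)H\|_F^2\le36/m\le c_1^2/(16n).$$
Hence some outcome satisfies
$$\|G^T(\tilde X-D_b)H\|_F\le\frac{\gamma\sqrt{2\beta}+c_1/4}{\sqrt n}<\frac{3c_1}{4\sqrt n},$$
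provided that $\gamma$ is small enough.

Suppose that the profiles, restricted to block $b$, span fewer than $n/2$ dimensions. The vectors supported on block $b$ and orthogonal to all profiles lie in the kernel of $\tilde X$. Thus $\tilde X\in\mathcal X_b$, contradicting (5). Lemma A.2 now gives size $\Omega(nL)$. □

### A.4 Proof of Theorem 4.3

It suffices to consider sequence-based streams of unit rows, since these are legal inputs in both models. Then $L=J=1$.

We first prove the bound $\Omega(\min\{d,\varepsilon^{-2}\})$, using a standard example [9]. Let $n=\lfloor\min\{d-1,(4\varepsilon)^{-2}\}\rfloor$. Take $u_0=e_0$ and $u_i=(e_0+e_i)/\sqrt2$ for $1\le i\le n$.

If fewer than $n/2$ rows are retained at $t_0$, the answer vanishes on at least $n/2$ of the coordinates $1,\dots,n$. For each such coordinate $i$, the $(0,i)$ entry of the normalized covariance is at least $31/(64n)$. The error is then at least $(31/(64n))\sqrt{n/2}>\varepsilon$. So the size is at least $n/3$.

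If $s\log d\le c\min\{d,1/(\varepsilon^2d)\}$, then $d\le\sqrt{d/s}/\varepsilon$, and Theorem 4.2 gives $\Omega(\Phi/\log d)$. Otherwise $d^2/s$ or $\sqrt{d/s}/\varepsilon$ is $O(d\log d)$. Then $\Phi=O(\min\{\varepsilon^{-2},d\log d\})$, and the preceding bound suffices. □

## B. PROOF OF LEMMA 6.4

Assume $\|A\|_F=1$, and put $\gamma=\varepsilon/d=d\sqrt{\rho\alpha}$. Let $\mathcal B_h$ be the collection of the window's rescaled rows after the halvings of level at most $h$. It is nonempty, because the newest row is never light. For symmetric $Y$, define
$$f_h(Y)=\sum_{b\in\mathcal B_h}(b^TYb)_+,\qquad|Y|_h=f_h(Y)+f_h(-Y)+\gamma\|Y\|_Ff_h(I),$$
$$\delta_h=\sup_{Y\ne0}\frac{|f_h(Y)-f_{h-1}(Y)|}{|Y|_{h-1}}.$$

**One level.** Condition on the lower levels. Let $\mathcal R$ be the rows of $\mathcal B_{h-1}$ that enter a halving of level $h$. If there are none, $\delta_h=0$. Otherwise put
$$w=\sum_{\mathcal R}\|b_i\|^2,\qquad\mu=\rho\sum_{\mathcal R}\|z_i\|^2\le\rho w^2,\qquad V=\sum_{\mathcal R}\theta_iz_iz_i^T+\mu I.$$
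For every $i\in\mathcal R$ we have $V\succeq V_i$, and so $\theta_i^2z_i^TV^{-1}z_i\le1/\alpha$.

Let $\xi=\sum\sigma_iz_i$, summed over the light rows in $\mathcal R$. Its covariance is at most $V$. Expanding $\langle VY,V^{-1}\xi\rangle$ gives
$$\langle Y,\xi\rangle=\sum_{\mathcal R}\langle Y,z_i\rangle\,\theta_i\langle z_i,V^{-1}\xi\rangle+\mu\langle Y,V^{-1}\xi\rangle.$$
Therefore
$$\sup_{|Y|_{h-1}\le1}|\langle Y,\xi\rangle|\le\max_{i\in\mathcal R}|\theta_i\langle z_i,V^{-1}\xi\rangle|+\frac{\mu\|V^{-1}\xi\|}{\gamma w}.$$

The first term is the maximum of at most $N$ Rademacher sums in absolute value, each of variance at most $1/\alpha$. Its expectation is at most $\sqrt{2\ln(2N)/\alpha}$. For the second term,
$$\mathbb E\,\mu^2\|V^{-1}\xi\|^2\le\mu^2\operatorname{tr}V^{-1}\le\mu d^2\le\gamma^2w^2/\alpha,$$
so its expectation is at most $1/\sqrt\alpha$.

The difference $f_h(Y)-f_{h-1}(Y)$ equals $\sum\sigma_i\langle Y,z_i\rangle_+$, summed over the light rows. Fact 3 now gives $\mathbb E\delta_h=O(\sqrt{\Lambda/\alpha})$.

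**All levels.** For large $C_0$, Markov's inequality gives $\sum_h\delta_h\le1/20$ with probability at least $2/3$. Assume this event.

We have $|I|_h=(1+\gamma\sqrt d)f_h(I)\le2f_h(I)$. The definition of $\delta_h$, applied to $Y$, $-Y$ and $I$, then yields $|Y|_h\le(1+4\delta_h)|Y|_{h-1}$. Summing over the levels, for every $Y$,
$$|f_q(Y)-f_0(Y)|\le\tfrac1{20}e^{1/5}|Y|_0\le\tfrac14|Y|_0.\tag{6}$$

Let $\zeta$ be the Frobenius distance from $A^TA$ to the cone generated by $\{bb^T:b\in\mathcal B_q\}$. If $\zeta>0$, projection onto this cone gives a matrix $Y$ with
$$\|Y\|_F=1,\qquad f_q(Y)=0,\qquad f_0(Y)-f_0(-Y)=\langle Y,A^TA\rangle=\zeta.$$
By (6), $f_0(Y)\le(2f_0(Y)+\gamma)/4$. Hence $\zeta\le f_0(Y)\le\gamma/2\le\varepsilon/2$. Some rescaling of the stored rows therefore has covariance error at most $\varepsilon/2$. □
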